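# Limits of Objective Scaling in Multiobjective Gradient Descent without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all objectives are strongly convex, rescaling them gives multiobjective gradient descent a linear rate governed by their individual condition numbers. Chen, Tang and Yang asked whether linear convergence survives when some objectives are not strongly convex. We study unconstrained problems with objectives $h_i(A_ix)$, where each $h_i$ is strongly convex with Lipschitz gradient. First, we construct a problem in $\mathbb R^6$ with four strongly convex objectives and one convex quadratic. For any fixed bounds on the scalings and any sufficient decrease parameter, it has an open set of initial points from which every scaling rule converges at the exact rate $k^{-1/2}$. Second, we remove the bounds. For fixed $m\ge2$, a fixed restricted condition number $\kappa\ge2$ and small $\varepsilon$, every rule needs $\Omega\big((\sqrt\kappa\log\frac1\varepsilon)^m\big)$ iterations on a problem with $m$ convex quadratics, whose dimension and initial point depend on $\varepsilon$. Third, for $m=2$ we give an explicit rule that needs $O\big(\kappa^3\log^2\frac\kappa\varepsilon\big)$ iterations in any dimension. The exponent of the logarithm is therefore exact for two objectives.

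## 1 Introduction

A multiobjective optimization problem (MOP) asks for a point at which no objective can be lowered without raising another. Descent methods find such points without fixing weights in advance, and each of their iterations improves all objectives. The basic examples are the steepest descent method of Fliege and Svaiter [7] and the proximal gradient method of Tanabe, Fukuda and Yamashita [16].

For $\mu_i$-strongly convex and $L_i$-smooth objectives, these methods converge linearly with factor $\sqrt{1-\mu_{\min}/L_{\max}}$ [8, 17]. This can be close to one even when each objective is well conditioned. Chen, Tang and Yang [2, 3] therefore divide each objective by its own curvature estimate, computed by the Barzilai–Borwein rule [1] and clipped to an interval $[\alpha_{\min},\alpha_{\max}]$. Scaling by $L_i$ improves the factor to $\sqrt{1-\min_i\mu_i/L_i}$ [3], and acceleration improves it further [4].

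Section 4.3 of [3] asks whether linear convergence persists if some objectives are not strongly convex. It gives a positive answer for linear objectives over a polyhedron, under a nondegeneracy condition on the limit point. It also makes two observations in that setting: a random initial point can be expected to satisfy the condition, and a smaller $\alpha_{\min}$ improves the rate. Can random starts, or more freedom in the scalings, carry linear convergence beyond linear objectives?

We examine this question for
$$\min_{x\in\mathbb R^n}\ f(x)=(f_1(x),\dots,f_m(x)),\qquad f_i(x)=h_i(A_ix), \tag{MOP}$$
where each $h_i$ is strongly convex with Lipschitz gradient and $A_i$ is any matrix. The model includes rank-deficient least squares. Gradient descent converges linearly on each $f_i$ and on each fixed nonnegative combination of them [11, 12]. Thus the obstructions below are of a different kind from lower bounds obtained by lifting a hard scalar problem, as in [14]. They also contradict an error bound stated for this model in [17]; see Remark 4.2.

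Our contributions are the following.

(i) We construct one problem, with four strongly convex objectives and one convex quadratic, on which random starts do not guarantee linear convergence. Fix upper and lower bounds on the scalings and a sufficient decrease parameter. From an open set of initial points depending on these constants, every rule gives $\|x^k-x^*\|=\Theta(k^{-1/2})$ (Theorem 4.1). This covers all the methods proposed in [3].

(ii) We show that unbounded scalings cannot give a linear rate that is uniform in the dimension and the initial point. For $m\ge2$, $\kappa\ge2$ and small $\varepsilon$, there is a quadratic instance on which every rule needs at least $\big(\sqrt\kappa\log(1/\varepsilon)/(50m)\big)^m$ iterations (Theorem 4.2). Here $\kappa$ is the restricted condition number of Definition 2.2, and the instance depends on $\varepsilon$.

(iii) For $m=2$, we give a rule with unbounded scalings that needs $O(\kappa^3\log^2(\kappa/\varepsilon))$ iterations from a bounded initial gap (Theorem 4.3). It uses $\kappa$, $L_1$ and $L_2$. For fixed $\kappa\ge2$, the best dimension-free complexity of objective scaling with two objectives is thus $\Theta(\log^2(1/\varepsilon))$. We do not prove a matching upper bound for $m\ge3$.

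The closest precedent for (ii) is due to Kelner et al. [10]. They use Green's functions to prove a lower bound of the same shape for one function with widely separated spectral bands, when only the gradient of the whole function is available. Here each objective is well conditioned on its own subspace, and the method may know all of them. The bands are created by the requirement that no objective becomes worse.

The rule in (iii) combines the bisector direction of [9] with an alternation of short and long steps, an idea used for scalar problems in [6, 10]. The example in (i) is based on a spiral; convex functions with spiralling gradient curves appear in [5].

Section 2 fixes notation. Section 3 describes the class of methods and the new rule. Section 4 proves the three theorems, and Section 5 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\preceq$ denotes the componentwise order. The Euclidean projection onto a closed convex set $S$ is $\Pi_S$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Logarithms are natural.

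**Definition 2.1.** A point $x^*$ is a *Pareto solution* if $f(x)\preceq f(x^*)$ implies $f(x)=f(x^*)$. It is a *weak Pareto solution* if no $x$ satisfies $f_i(x)<f_i(x^*)$ for all $i$.

**Definition 2.2.** Let $\kappa\ge1$. A problem is *$\kappa$-regular* if there are constants $L_i>0$ and subspaces $V_i$, with orthogonal projectors $P_i$, such that:

(i) $f_i$ is convex and $L_i$-smooth, and $f_i=f_i\circ P_i$;

(ii) for every nonempty $I\subseteq[m]$, the function $\sum_{i\in I}f_i/L_i$ is $\frac1\kappa$-strongly convex on $\sum_{i\in I}V_i$.

We call $\kappa$ a *restricted condition number*. Every instance of (MOP) is $\kappa$-regular for some $\kappa$. Indeed, take $V_i$ to be the row space of $A_i$, and note that $\sum_{i\in I}A_i^TA_i$ is positive definite on $\sum_{i\in I}V_i$. If all objectives are strongly convex, one can take $\kappa=\max_iL_i/\mu_i$, the quantity appearing in [3].

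We use two standard facts. If $h=h\circ P$ for an orthogonal projector $P$, and $h$ is $\mu$-strongly convex on the range of $P$, then
$$h(x)-\min h\le\frac{\|\nabla h(x)\|^2}{2\mu}. \tag{1}$$
If $h$ is convex and $1$-smooth, then
$$\|\nabla h(x)-\nabla h(x')\|^2\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle,\qquad \|\nabla h(x)\|^2\le2\,(h(x)-\inf h). \tag{2}$$

## 3 Scaled descent methods for MOPs

### 3.1 Scaled descent with safeguards

For $\alpha\in\mathbb R^m_{++}$, the scaled direction of [2, 3] is
$$d_\alpha(x)=\arg\min_d\ \max_{i\in[m]}\frac{\langle\nabla f_i(x),d\rangle}{\alpha_i}+\frac12\|d\|^2 .$$

**Lemma 3.1.** *Let $d=d_\alpha(x)$. There are $\eta_i\ge0$ with $\sum_i\alpha_i\eta_i=1$ such that*
$$d=-\sum_i\eta_i\nabla f_i(x),\qquad \langle\nabla f_i(x),d\rangle\le-\alpha_i\|d\|^2\quad(i\in[m]), \tag{3}$$
*with equality whenever $\eta_i>0$. Moreover, $t\,d_\alpha(x)=d_{\alpha/t}(x)$ for $t>0$.*

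*Proof.* By duality, $-d$ is the point of least norm in the convex hull of the vectors $\nabla f_i(x)/\alpha_i$. Let $\lambda_i$ be its convex coefficients and put $\eta_i=\lambda_i/\alpha_i$. Then (3), including the equality case, is the optimality condition for this projection. The last claim follows by dilating the hull. ∎

A stepsize can therefore be absorbed into the scalings.

**Definition 3.1.** Let $\sigma\in(0,1)$. A *scaled descent sequence* satisfies, for some $\alpha^k\in\mathbb R^m_{++}$,
$$x^{k+1}=x^k+d_{\alpha^k}(x^k),\qquad f_i(x^{k+1})\le f_i(x^k)-\sigma\alpha_i^k\|x^{k+1}-x^k\|^2\quad(i\in[m]). \tag{4}$$
It has *safeguards* $(\alpha_-,\alpha_+,\sigma)$ if $0<\alpha_-\le\alpha_i^k\le\alpha_+<\infty$ for all $i$ and $k$.

**Remark 3.1.** The choice of $\alpha^k$ may be random, or may use full knowledge of $f$. On (MOP), the methods of [3] have the following safeguards.

- For the Barzilai–Borwein method with Armijo search (BBPGMO), take $\alpha_-=\alpha_{\min}$ and $\alpha_+=\alpha_{\max}/t_{\min}$. Here $t_{\min}>0$ is the stepsize bound in [3, Section 3.2], and $\sigma$ is the Armijo parameter.
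- For the adaptive method (ABBPGMO) with backtracking factor $\tau$, take $\alpha_-=\alpha_{\min}$, $\alpha_+=\max\{\alpha_{\max},\tau L_{\max}\}$ and $\sigma=\frac12$.
- The constant rules $\alpha_i^k=L_i$ and $\alpha_i^k=L_{\max}$ satisfy (4) with $\sigma=\frac12$.

### 3.2 A two-stepsize method without safeguards

For two objectives we propose the following rule. It does not need the subspaces $V_i$.

> **Algorithm 1** (two-stepsize bisector method)
>
> **Input:** $x^0$, $L_1$, $L_2$, $\kappa$. For $k=0,1,\dots$, with $x=x^k$:
>
> 1. Put $r_i=\|\nabla f_i(x)\|/L_i$, $r=\min\{r_1,r_2\}$ and $R=\max\{r_1,r_2\}$. If $r=0$, stop.
> 2. Put $v=\sum_{i=1}^2\nabla f_i(x)/\|\nabla f_i(x)\|$. If $v=0$, stop.
> 3. Put $t=\frac1{16\kappa}\min\{R,\ r/\|v\|^2\}$.
> 4. Accept $t$ if $f_i(x-tv)\le f_i(x)-\frac t4\|\nabla f_i(x)\|\,\|v\|^2$ for $i=1,2$. Otherwise reject it and put $t=r/2$.
> 5. Put $x^{k+1}=x-tv$.

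**Proposition 3.1.** *On a $\kappa$-regular problem, objective $i$ passes the test in line 4 whenever*
$$t\,\|P_iv\|^2\le\tfrac12r_i\|v\|^2. \tag{5}$$
*Algorithm 1 generates a scaled descent sequence with $\sigma=\frac12$.*

*Proof.* We have $\langle\nabla f_i(x),v\rangle=\frac12\|\nabla f_i(x)\|\|v\|^2$ and $f_i(x-tv)=f_i(x-tP_iv)$. Smoothness gives
$$f_i(x-tv)\le f_i(x)-\tfrac t2L_ir_i\|v\|^2+\tfrac{t^2}2L_i\|P_iv\|^2,$$
which proves the first claim. In particular, $t=r/2$ passes both tests. Finally, $-tv=d_\alpha(x)$ for $\alpha_i=\|\nabla f_i(x)\|/(2t)$, and the test is then (4) with $\sigma=\frac12$. ∎

### 3.3 Merit function

We measure accuracy and the initial gap by
$$u(x)=\sup_{x'}\min_{i\in[m]}\frac{f_i(x)-f_i(x')}{L_i},\qquad M(x)=\max_{i\in[m]}\frac{f_i(x)-\min f_i}{L_i}.$$
The function $u$ is the merit function $u_0^L$ of [3]. It satisfies $0\le u\le M$ and vanishes exactly at weak Pareto solutions.

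**Lemma 3.2.** *For all $x$ and $x^+$:*

(i) $u(x^+)\le u(x)-\min_i\,(f_i(x)-f_i(x^+))/L_i$;

(ii) $u(x)\ge\frac12\|d_L(x)\|^2$, *where $L=(L_1,\dots,L_m)$.*

*Proof.* For (i), write $f_i(x^+)-f_i(x')=(f_i(x)-f_i(x'))-(f_i(x)-f_i(x^+))$. For (ii), take $x'=x+d_L(x)$ and use (3) and smoothness. ∎

## 4 Convergence rates analysis

We first treat sequences with safeguards, and then determine how much can be gained by removing them.

### 4.1 Sublinear convergence with safeguards

#### 4.1.1 The example

Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\beta=\tfrac1{20},\qquad \rho=10^{-8},\qquad \zeta=\rho\,\mathrm e^{5\pi\mathrm i/12},$$
$$S=[-3\rho^{-2},1]\subset\mathbb R,\qquad \mathcal C=\{z\in\mathbb C:\operatorname{dist}(z,S)\le\beta\}.$$
The constants have not been optimized. Let $\varphi(t)=t^2/2$ for $0\le t\le1$ and $\varphi(t)=t-\frac12$ for $t\ge1$. For integers $l$ and $j$, define
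$$\psi_l(z)=\rho^{2l}\varphi\big(\operatorname{dist}(\zeta^{-l}z,\mathcal C)\big),\qquad q_j(z)=\frac{\rho^8}2|z|^2+\sum_{l\equiv j\ (\mathrm{mod}\ 4)}\psi_l(z).$$
For $x=(z,y)\in\mathbb C\times\mathbb R^4$, the five objectives are
$$f_\bullet(x)=\tfrac12\|y\|^2,\qquad f_j(x)=q_j(z)-y_j+\tfrac12\|y\|^2\quad(j=0,1,2,3). \tag{6}$$
Throughout Section 4.1, the subscripts of $q_j$, $f_j$, $y_j$ and the associated multipliers are read modulo $4$. Those of $\psi_l$ are not.

The mechanism is as follows. Near the origin, $y_j$ acts as the multiplier of $f_j$. Since $f_j$ never increases, a visit to a point where $q_j$ is very small forces $y_j$ to be positive later, when $q_j$ is larger. The functions $q_j$ take turns pulling $z$ towards the points $\zeta^l$. Each leg of this spiral crosses a set that prepares the multiplier for a later leg.

**Lemma 4.1.** (i) *Each $q_j$ is $\rho^8$-strongly convex, has a Lipschitz gradient, and has minimum $q_j(0)=0$. Moreover, $q_{j+l}(\zeta^lz)=\rho^{2l}q_j(z)$.*

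(ii) *Let $|z|\le2/\rho$, $j\in\{-1,0,1,2\}$ and $\tilde q_j=q_j-\psi_j$. Then*
$$q_j(z)\le2\rho^j|z|,\quad|\nabla q_j(z)|\le2\rho^j,\quad\tilde q_j(z)\le2\rho^{j+4}|z|,\quad|\nabla\tilde q_j(z)|\le2\rho^{j+4}.$$

*Proof.* The function $\psi_0$ is convex, with
$$\nabla\psi_0(z)=\frac{z-\Pi_{\mathcal C}z}{\max\{1,\operatorname{dist}(z,\mathcal C)\}}.$$
Since $0\in S$,
$$0\le\psi_l(z)\le\rho^l|z|,\qquad|\nabla\psi_l(z)|\le\rho^l,\qquad\psi_l(z)=0\ \text{ for }|z|\le\beta\rho^l. \tag{7}$$
Hence the series and its gradient series converge locally uniformly.

The map $z\mapsto z-\Pi_{\mathcal C}z$ is nonexpansive, and $\mathcal C$ lies in the disc of radius $4\rho^{-2}$. So the local Lipschitz constant of $\nabla\psi_0$ at $z\ne0$ is at most
$$1/\max\{1,\operatorname{dist}(z,\mathcal C)\}\le8\rho^{-2}/|z|.$$
For $\nabla\psi_l$, this constant is zero if $|z|<\beta\rho^l$ and at most $8\rho^{l-2}/|z|$ otherwise. These bounds sum to at most $16\rho^{-2}/\beta$ at every $z$. All finite partial sums therefore have gradients with this Lipschitz constant, and so does the limit. The rest of (i) follows from the definition.

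For (ii), the terms with $l\le-2$ vanish when $|z|\le2/\rho$. Sum (7) over the remaining terms and use $\rho^8|z|\le2\rho^7$. ∎

Thus (6) is an instance of (MOP) in which $f_0,\dots,f_3$ are strongly convex. The origin is a Pareto solution, because $f(x)\preceq f(0)=0$ forces $y=0$ and then $z=0$.

#### 4.1.2 Reduction to the plane

Fix safeguards $(\alpha_-,\alpha_+,\sigma)$. In the rest of Section 4.1, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on them. Put $\Gamma=\alpha_+/(\sigma\alpha_-)>1$ and
$$\mathcal R=\big\{(z,y):\ z\ne0,\ \ f_j\ge\Gamma f_\bullet\ \text{ and }\ y_j\ge-|z|^{5/2}\ \text{ for all }j\big\}.$$
The next lemma controls the motion of $z$ by bounds in which the scalings appear only through one scalar factor.

**Lemma 4.2.** *There is $r_0>0$ with the following property. Let $x=(z,y)\in\mathcal R$ with $|z|\le r_0$, and let $x^+=(z^+,y^+)$ result from a step (4) with the given safeguards. Then $x^+\in\mathcal R$, $\|y\|=O(|z|^2)$, and*
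$$z^+=z-h\sum_{j=0}^3w_j\nabla q_j(z),\qquad \frac1{\alpha_+}\le h\le\frac1{\alpha_-}, \tag{8}$$
*where*
$$\max\{0,\ \tfrac12q_j(z)-f_j(x)\}\le w_j\le2q_j(z),\qquad f_j(x)\le2q_j(z). \tag{9}$$

*Proof.* From $f_j\ge f_\bullet$ we get $y_j\le q_j(z)$, so $\|y\|=O(|z|^2)$. Let $d=x^+-x$. Inequality (3) for $f_\bullet$ gives $\|d\|\le\|y\|/\alpha_-=O(|z|^2)$.

Let $h$ be the sum of the five multipliers in Lemma 3.1, and put $w_j=\eta_j/h$. Then (8) holds, and
$$y_j^+-y_j=\eta_j-hy_j.$$
Inequality (3) for $f_j$ reads
$$y_j^+-y_j\ge\epsilon_j:=\langle\nabla q_j(z),z^+-z\rangle+\langle y,y^+-y\rangle+\alpha_j\|d\|^2,$$
with equality if $\eta_j>0$. Consequently
$$w_j=\max\{0,\ y_j+\epsilon_j/h\},\qquad\epsilon_j=O(|z|^3). \tag{10}$$
We also have
$$q_j-f_j\le y_j\le q_j,\qquad f_j\le q_j+|z|^{5/2}+O(|z|^4).$$
Since $q_j\ge\rho^8|z|^2/2$, these bounds give (9) when $r_0$ is small. In particular, $z^+-z=O(|z|^3)$ and $z^+\ne0$.

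Next we check that $y_j^+\ge-|z^+|^{5/2}$. If $y_j\ge0$, then $y_j^+\ge\epsilon_j$. If $y_j<0$, then
$$y_j^+\ge(1-h)y_j\ge-\max\{0,1-1/\alpha_+\}\,|z|^{5/2}.$$
Either bound suffices for small $r_0$.

It remains to check that $f_j(x^+)\ge\Gamma f_\bullet(x^+)$. If $\eta_j>0$, then convexity, equality in (3), and (4) for $f_\bullet$ give
$$f_j(x^+)\ge f_j(x)-\alpha_+\|d\|^2\ge\Gamma\big(f_\bullet(x)-\sigma\alpha_-\|d\|^2\big)\ge\Gamma f_\bullet(x^+).$$
If $\eta_j=0$, then $-|z|^{5/2}\le y_j\le-\epsilon_j/h$ by (10). Hence $y_j^+=(1-h)y_j=O(|z|^{5/2})$, and
$$f_j(x^+)\ge\tfrac12\rho^8|z^+|^2-O(|z|^{5/2}).$$
On the other hand, $f_\bullet(x^+)\le f_\bullet(x)=O(|z|^4)$. The inequality follows for small $r_0$. ∎

#### 4.1.3 Sublinear convergence

Define
$$U_l=\Big\{x\in\mathcal R:\ |z-\zeta^{l-1}|\le3\beta\rho^{l-1},\ \ f_l(x)\le\tfrac{\beta^2}8\rho^{2l},\ \ f_{l+1}(x)\le\tfrac{\beta^2}8\rho^{2l+2}\Big\}.$$

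**Lemma 4.3.** *For all sufficiently large $l$:*

(i) *$U_l$ has nonempty interior.*

(ii) *Every sequence with the given safeguards that starts in $U_l$ reaches $U_{l+1}$ in $O(\rho^{-2l})$ steps. The preceding iterates lie in $\mathcal R$ and satisfy $|z|\le2\rho^{l-1}$ and $\|y\|\ge\beta^2\rho^{2l}/4$.*

*Proof.* (i) Take $z=\zeta^{l-1}$ and $y_j=q_j(z)-\rho^{2l+7}$. Since $q_j(z)\ge\rho^{2l+6}/2$, we have $y_j>0$. Also $f_\bullet=O(\rho^{4l})$ and $f_j=\rho^{2l+7}+f_\bullet$. All defining inequalities are thus strict for large $l$.

(ii) Take $l$ so large that $2\rho^{l-1}\le r_0$ and $\rho^{2l}/\alpha_-\le\rho^7$. Rescale by
$$Z=\zeta^{-l}z,\qquad W_j=\rho^{-2l}w_{j+l},\qquad\tau=h\rho^{2l}.$$
While $x\in\mathcal R$ and $|Z|\le2/\rho$, Lemmas 4.1 and 4.2 give $x^+\in\mathcal R$ and
$$Z^+=Z-\tau\sum_{j=-1}^2W_j\nabla q_j(Z),\qquad0\le W_j\le4\rho^j|Z|,\qquad W_0\ge\tfrac12\psi_0(Z)-\tfrac{\beta^2}8. \tag{11}$$
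The last inequality uses that $f_l$ is nonincreasing. Lemma 4.1(ii) now yields $|Z^+-Z|\le\rho^3$ and
$$Z^+=Z-\tau W_0\nabla\psi_0(Z)-\tau W_{-1}\nabla\psi_{-1}(Z)+E,\qquad|E|\le20\rho^2\tau|Z|. \tag{12}$$

*Step 1: a sector.* Let
$$Q=\{1+s\,\mathrm e^{\mathrm i\vartheta}:\ s\ge0,\ -\tfrac\pi2\le\vartheta\le-\tfrac\pi3\},\qquad a=\operatorname{dist}(Z,Q),\qquad b=|Z-1|.$$
Since $\sin(\pi/12)>\frac14$,
$$1+s\,\mathrm e^{-5\pi\mathrm i/12}(1+\xi)\in Q\qquad\text{whenever }s\ge0\text{ and }|\xi|\le\tfrac14. \tag{13}$$
Initially $Z-1=\zeta^{-1}(1+\xi)$ with $|\xi|\le3\beta+\rho$. So $a=0$, and the initial value $b_0$ of $b$ lies in $[0.8/\rho,\,1.2/\rho]$.

*Step 2: one iteration.* Suppose that $x\in\mathcal R$, $a\le\beta$ and $3\beta<b\le b_0$. Then $|Z|\le2/\rho$. Since $\Pi_S=1$ on $Q$, we have $|\Pi_SZ-1|\le a$. Thus
$$t:=\operatorname{dist}(Z,\mathcal C)\ge b-a-\beta>\beta.$$
It follows that $\psi_0(Z)=\varphi(t)\ge\beta^2/2$, and (11) gives $W_0\ge\varphi(t)/4$.

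Put $Z'=\Pi_{\zeta^{-1}\mathcal C}Z$. Equation (12) becomes
$$Z^+=(1-\theta-\theta')Z+\theta\,\Pi_SZ+\theta'Z'+E, \tag{14}$$
where $0\le\theta'\le\tau W_{-1}$ and
$$\tau W_0\ \ge\ \theta=\frac{\tau W_0\varphi'(t)}{t+\beta}\ \ge\ \frac{\tau\varphi(t)\varphi'(t)}{8t}\ \ge\ \frac{\tau\beta^2}{16}.$$
In particular, $\theta+\theta'\le1$. Since $|Z|\le b+1\le8b$, we obtain $|E|\le1.1\cdot10^6\rho^2\theta b$.

The set $\zeta^{-1}\mathcal C$ contains $1$, so $|Z'-1|\le b$. Using $a<b/3$ in (14), we get
$$b^+\le(1-\theta)b+\theta a+|E|\le(1-\theta/2)\,b,\qquad|E|\le2.2\cdot10^6\rho^2\,(b-b^+). \tag{15}$$

We claim that $\operatorname{dist}(Z',Q)\le a$. This is clear if $Z'=Z$. Otherwise $|Z|>\beta/\rho$, and $Z'$ lies on the segment from $Z$ to $\Pi_{\zeta^{-1}S}Z$. The point $Y=\Pi_QZ$ then has $|Y|\ge16$ and argument in $[-\pi/2,0]$. Hence
$$\Pi_{\zeta^{-1}S}Y=s\,\mathrm e^{-5\pi\mathrm i/12}\qquad\text{with}\qquad s\ge\min\{1/\rho,\ |Y|/4\}\ge4.$$
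This point belongs to $Q$ by (13). The claim follows from nonexpansiveness of the projection and convexity of $\operatorname{dist}(\cdot,Q)$. Applying that convexity to (14) gives
$$a^+\le a+|E|. \tag{16}$$

*Step 3: arrival.* By (15), (16) and induction,
$$a\le2.2\cdot10^6\rho^2(b_0-b)<\beta$$
up to and including the first iterate with $b\le3\beta$. Until then, each step multiplies $b$ by at most $1-\beta^2\rho^{2l}/(32\alpha_+)$. That iterate is therefore reached in $O(\rho^{-2l})$ steps. Before it, $|z|\le2\rho^{l-1}$ and
$$y_l\ge q_l(z)-f_l(x)\ge\big(\tfrac12-\tfrac18\big)\beta^2\rho^{2l}.$$

*Step 4: a crossing.* Let $J(Z)=\operatorname{Im}(\mathrm e^{\pi\mathrm i/6}Z)$. Every $Y\in Q$ satisfies
$$J(Y)\le\tfrac12-\tfrac12|Y-1|,\qquad\operatorname{Re}(\mathrm e^{\pi\mathrm i/6}Y)\ge\tfrac{\sqrt3}2.$$
Thus $J(Z)<0$ initially, whereas $J(Z)\ge\frac12-3\beta>0$ on arrival. Since steps have length at most $\rho^3$, some iterate before arrival has $|J(Z)|\le\rho^3$.

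At that iterate, apply the two inequalities to $Y=\Pi_QZ$. They give $|Y-1|\le1.2$, hence $|Z|\le3$, and $\operatorname{Re}(\mathrm e^{\pi\mathrm i/6}Z)>0$. So $Z$ is within $\rho^3\le\beta\rho^2$ of the segment $\mathrm e^{-\pi\mathrm i/6}[0,3]\subset\zeta^2S$. Therefore $\psi_2(Z)=0$. By (9) and Lemma 4.1,
$$f_{l+2}(x)\le2\rho^{2l}\tilde q_2(Z)\le12\rho^{2l+6}\le\tfrac{\beta^2}8\rho^{2l+4}.$$
Both $f_{l+1}$ and $f_{l+2}$ are nonincreasing, so the arrival point lies in $U_{l+1}$. ∎

**Theorem 4.1.** *Consider problem (6) and any safeguards $(\alpha_-,\alpha_+,\sigma)$. There are a nonempty open set $U\subset\mathbb R^6$ and constants $c,C>0$ with the following property. Every scaled descent sequence with these safeguards and $x^0\in U$ converges to the Pareto solution $x^*=0$, and for all $k\ge0$:*

(i) $c\,(k+1)^{-1/2}\le\|x^k-x^*\|\le C\,(k+1)^{-1/2}$;

(ii) $c\,(k+1)^{-2}\le u(x^k)\le C\,(k+1)^{-2}$.

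*Proof.* Let $U$ be the interior of $U_{l_0}$, with $l_0$ large. By Lemma 4.3, the sequence visits $U_{l_0},U_{l_0+1},\dots$ in turn. Together with Lemma 4.2, this also gives $\|y^k\|=\Theta(|z^k|^2)$.

(i) If $k$ lies between the visits to $U_l$ and $U_{l+1}$, then $k+1=O(\rho^{-2l})$ and $|z^k|\le2\rho^{l-1}$. This proves the upper bound. By (8) and (9), $|z^{k+1}-z^k|=O(|z^k|^3)$. Hence $|z^{k+1}|^{-2}\le|z^k|^{-2}+O(1)$, which proves the lower bound.

(ii) On $\mathcal R$ every objective is at least $f_\bullet$. Taking $x'=0$ in the definition of $u$ gives $u\ge f_\bullet/L_{\max}$. Since $\min f_\bullet=0$, we also have $u\le f_\bullet/L_\bullet$. Finally, $f_\bullet(x^k)=\Theta(|z^k|^4)$. ∎

**Remark 4.1.** By Remark 3.1, BBPGMO and ABBPGMO converge sublinearly on (6) with positive probability when $x^0$ has an everywhere positive density. This holds for every choice of their parameters. The set $U$ depends on the safeguards, but the problem does not. The construction gives Lipschitz gradients only, and we make no claim for twice continuously differentiable objectives.

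**Remark 4.2.** Proposition 4.1(ii) in the arXiv version of [17] asserts a multiobjective Polyak–Łojasiewicz inequality for objectives $h_i(A_ix)$. By Theorem 5.4 there, this would make $u(x^k)$ decay linearly under a constant scaling. Theorem 4.1 shows that the assertion cannot hold in that generality. Its proof uses a different comparison point for each objective and then replaces them by a common point.

### 4.2 A lower bound without safeguards

We need an estimate for products of gradient steps with arbitrary real stepsizes. For $\kappa\ge2$, define
$$G(h)=\operatorname{arcosh}\max\Big\{1,\frac{|2h-\kappa-1|}{\kappa-1}\Big\},\qquad\gamma=G(0)=2\operatorname{artanh}\frac1{\sqrt\kappa}\le\frac{5}{2\sqrt\kappa}.$$
The function $G$ is nonnegative. It is concave and decreasing on $(-\infty,1]$, with $G(1)=0$. Hence
$$G(h)\ge(1-s)\gamma\quad\text{if }h\le s\text{ and }s\in[0,1]. \tag{17}$$
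Also $G(h)\ge\log(h/\kappa)$ for $h\ge\kappa+1$.

**Lemma 4.4.** *For every $N\ge1$ there are a diagonal $N\times N$ matrix $D$, with diagonal entries in $[1/\kappa,1]$, and a unit vector $z^\circ$ such that*
$$\log\Big\|\prod_{k<K}(I-h_kD)\,z^\circ\Big\|\ge\sum_{k<K}\big(G(h_k)-\gamma\big)$$
*for all $K<N$ and all real $h_0,\dots,h_{K-1}$.*

*Proof.* Let $T$ have the arcsine distribution on $[1,\kappa]$. The classical formula for the equilibrium potential of an interval [13] states that
$$\mathbb E\log|T-h|=\log\tfrac{\kappa-1}4+G(h)\qquad(h\in\mathbb R).$$
If $\omega$ is the law of $1/T$, it follows that $\int\log|1-hs|\,d\omega(s)=G(h)-\gamma$.

Gauss quadrature [15, Section 3.4] provides $N$ nodes $s_l\in[1/\kappa,1]$ and positive weights $\omega_l$ that integrate all polynomials of degree below $2N$ exactly against $\omega$. Put $D=\operatorname{diag}(s_l)$ and $z^\circ=(\sqrt{\omega_l})_l$. The squared norm in the statement equals $\int\prod_k(1-h_ks)^2\,d\omega$. Jensen's inequality completes the proof. ∎

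**Theorem 4.2.** *Let $m\ge2$ and $\kappa\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $m$ and $\kappa$. Put*
$$B=\Big(\frac{\sqrt\kappa\,\log(1/\varepsilon)}{50m}\Big)^m .$$
*There is a $\kappa$-regular problem in dimension $m(\lceil B\rceil+1)$ with $m$ convex quadratic objectives, all $L_i=1$, and $f_m$ strongly convex. It has a point $x^0$ with $M(x^0)\le m$ for which the following hold.*

(i) *Suppose that $x^{k+1}-x^k\in\operatorname{span}\{\nabla f_i(x^k):i\in[m]\}$ and $f(x^k)\preceq f(x^0)$ for all $k$. Then $u(x^K)>\varepsilon$ for all $K<B$. In particular, this applies to every scaled descent sequence.*

(ii) *Suppose that $\{x^k\}$ is a scaled descent sequence with all $\alpha_i^k\ge\alpha_-$, where $0<\alpha_-\le1$. Then $u(x^K)>\varepsilon$ for all $K<\frac14\alpha_-\varepsilon^{-1/(5m)}$.*

*Proof.* Put $\delta=\varepsilon^{1/(5m)}$ and $H=\log(1/\delta)$, so that $B=(\sqrt\kappa H/10)^m$. The estimates below hold for sufficiently small $\delta$.

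*Step 1: the problem.* Take $D$ and $z^\circ$ from Lemma 4.4 with $N=\lceil B\rceil$. For $y_j\in\mathbb R$ and $z_j\in\mathbb R^N$, $j\in[m]$, define
$$f_j(x)=\frac12\sum_{i<j}(y_i-1)^2+\frac12y_j^2+\frac12\sum_{i\le j}\langle z_i,Dz_i\rangle .$$
Let $V_j$ be the subspace of the variables with index at most $j$. These subspaces are nested, and the Hessian of $f_j$ on $V_j$ has spectrum in $[1/\kappa,1]$. The problem is therefore $\kappa$-regular. Start from
$$y^0=(\delta,\dots,\delta,0),\qquad z_j^0=\delta^mz^\circ .$$
Then $M(x^0)\le m$.

For $\eta\in\mathbb R^m$, write $h_j=\sum_{i\ge j}\eta_i$ and $h_{m+1}=0$. The gradient of $\sum_i\eta_if_i$ has components
$$h_jy_j-h_{j+1}\quad\text{in }y_j,\qquad h_jDz_j\quad\text{in }z_j. \tag{18}$$

*Step 2: the level set.* The choice $h_j=\delta^{j-1}$, $j\in[m]$, corresponds to positive weights $\eta_i$. Up to a constant, the weighted sum is
$$\frac12\sum_j\delta^{j-1}\big((y_j-y_j^0)^2+\langle z_j,Dz_j\rangle\big).$$
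This expression is at most $\delta^{2m}$ at $x^0$. Hence $f(x)\preceq f(x^0)$ implies
$$|y_j-\delta|\le2\delta^2\quad(j<m),\qquad\|z_j\|\le1\quad(j\le m). \tag{19}$$

Suppose in addition that $u(x)\le\varepsilon$. By Lemma 3.2(ii), $g:=\|d_L(x)\|\le\sqrt2\,\delta^{5m/2}$. The multipliers of $d_L(x)$ have $h_1=1$ and $h_j\ge0$. By (18) and (19), $h_{j+1}\ge\frac\delta2h_j-g$ for $j<m$. Thus
$$h_m\ge(\delta/2)^{m-1}-2g\ge\tfrac12(\delta/2)^{m-1}.$$
Since $h_m\|z_m\|/\kappa\le g$, we conclude that
$$f(x)\preceq f(x^0)\ \text{ and }\ u(x)\le\varepsilon\quad\Longrightarrow\quad\|z_m\|\le\delta^{m+1}. \tag{20}$$

*Step 3: proof of (i).* Write $x^{k+1}=x^k-\sum_i\eta_i^k\nabla f_i(x^k)$, with tail sums $h_j^k$. By (18) and (19),
$$z_j^{k+1}=(I-h_j^kD)z_j^k\quad(j\le m),\qquad|h_j^ky_j^k-h_{j+1}^k|\le4\delta^2\quad(j<m). \tag{21}$$
A useful step in block $j+1$ therefore forces a very long step in block $j$:
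$$h_{j+1}^k\ge\sqrt\delta\quad\Longrightarrow\quad h_j^k\ge\frac1{2\sqrt\delta}\quad\Longrightarrow\quad G(h_j^k)\ge\frac H3. \tag{22}$$

Assume that $u(x^K)\le\varepsilon$ for some $K<B$. Then $K<N$ and $K\sqrt\delta\le1$. Let $n_j$ be the number of $k<K$ with $h_j^k\ge\sqrt\delta$, and put $n_{m+1}=0$. By (17), the remaining steps contribute at least $-\gamma$ in total to $\sum_k(G(h_j^k)-\gamma)$. Lemma 4.4 and (22) give
$$\log\frac{\|z_j^K\|}{\delta^m}\ge\frac H3n_{j+1}-\gamma\,(n_j+1).$$

For $j=m$, the left side is at most $-H$ by (20). So
$$n_m\ge\frac H\gamma-1\ge\frac H{4\gamma}\ge12(m+1).$$
For $j<m$, the left side is at most $mH$ by (19), and $n_{j+1}\ge n_m$ by (22). Thus
$$\gamma n_j\ge\frac H3n_{j+1}-mH-\gamma\ge\frac H4n_{j+1}.$$
It follows that $K\ge n_1\ge(H/(4\gamma))^m\ge B$, a contradiction.

*Step 4: proof of (ii).* Lemma 3.1 gives $\eta_i^k\ge0$ and $h_1^k\le1/\alpha_-$. By (21), $0\le h_m^k\le h_2^k\le3\delta/\alpha_-$. If $K<\alpha_-/(4\delta)$, then $\sum_{k<K}h_m^k<\frac34$. Hence
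$$\|z_m^K\|\ge\delta^m\prod_{k<K}(1-h_m^k)\ge\tfrac14\delta^m>\delta^{m+1},$$
and (20) gives $u(x^K)>\varepsilon$. ∎

**Remark 4.3.** Part (i) allows negative coefficients, exact line searches, and nonmonotone searches that stay in the initial level set. It does not cover momentum or variable metrics. The exponent in (ii) has not been optimized. Its role is to show that the next theorem is out of reach of any fixed $\alpha_{\min}>0$.

### 4.3 A matching upper bound for two objectives

**Theorem 4.3.** *Assume that $m=2$ and that the problem is $\kappa$-regular. Let $M=M(x^0)$ and $0<\varepsilon\le M/3$. Then Algorithm 1 reaches a point with $u(x^K)\le\varepsilon$ for some*
$$K\le204\,\kappa^3\log^2\frac{\kappa M}\varepsilon .$$

*Proof.* Replacing $f_i$ by $f_i/L_i$ changes neither the iterates nor $u$ and $M$, so assume $L_i=1$. By (2) and monotonicity, $R^2\le2M$ at every iterate.

The function $f_1/r_1+f_2/r_2$ has gradient $v$ at $x$ and is $\frac1{\kappa R}$-strongly convex on $V_1+V_2$. Apply (1) to it, and to the objective with the smaller gradient. This gives
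$$u(x)\le\frac\kappa2\min\{rR\|v\|^2,\ r^2\}. \tag{23}$$
If the algorithm stops, a convex combination of the gradients vanishes, so $u(x)=0$.

*Step 1: accepted trials.* An accepted trial lowers both objectives by at least $tr\|v\|^2/4$. By (23) and Lemma 3.2(i),
$$u(x^+)\le\Big(1-\frac1{32\kappa^2}\Big)u(x). \tag{24}$$

*Step 2: rejected trials.* An objective with $r_i=R$ satisfies (5) at the trial stepsize. So the objective that fails has $r_i=r$; call it $f_1$. Put $w=P_1v$ and $\delta=r/R$. The failure of (5) gives
$$\|w\|^2>8\kappa\|v\|^4,\qquad\|w\|^2>8\kappa\delta\|v\|^2. \tag{25}$$
Since $\|w\|\le\|v\|$, it follows that
$$\|v\|^2<\frac1{8\kappa},\qquad\delta<\frac1{8\kappa},\qquad\delta\|v\|\le\frac{\|w\|}{8\kappa}. \tag{26}$$

We show that the short step contracts
$$\Psi(x)=\min_{\lambda\in\mathbb R}\|\nabla f_1(x)+\lambda P_1\nabla f_2(x)\| .$$
Let $n_i=\nabla f_i(x)/r_i$. Then $n_1\in V_1$ and $-\langle n_1,n_2\rangle=1-\|v\|^2/2>0$. Write $P_1n_2=p\nu$ with $p>0$ and $\|\nu\|=1$, and put $c=-\langle n_1,\nu\rangle$. We have $pc=1-\|v\|^2/2$ and $p,c\le1$, so $|p-c|\le\|v\|^2/2$.

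The decomposition $w=(n_1+c\nu)+(p-c)\nu$ is orthogonal, and $\Psi(x)=r\|n_1+c\nu\|$. By (25),
$$\Psi(x)\ge\Big(1-\frac1{32\kappa}\Big)r\|w\|\ge r\|v\|^2. \tag{27}$$

Let $x^+=x-\frac r2v$, $s=\frac r2w$ and $\Delta=\nabla f_1(x)-\nabla f_1(x^+)\in V_1$. By (2) and strong convexity on $V_1$, we have $\|\Delta\|^2\le\langle\Delta,s\rangle$ and $\langle\Delta,s\rangle\ge\|s\|^2/\kappa$. Therefore
$$\|\nabla f_1(x^+)+\delta P_1\nabla f_2(x)\|^2=\|2s-\Delta\|^2\le4\|s\|^2-3\langle\Delta,s\rangle\le\Big(1-\frac3{4\kappa}\Big)r^2\|w\|^2 .$$
Replacing $\nabla f_2(x)$ by $\nabla f_2(x^+)$ changes the vector on the left by at most $\delta r\|v\|/2\le r\|w\|/(16\kappa)$. Together with (27), this yields
$$\Psi(x^+)\le\Big(1-\frac5{16\kappa}\Big)r\|w\|\le\Big(1-\frac1{4\kappa}\Big)\Psi(x). \tag{28}$$

The short step changes each gradient by at most $r$, and $R>8r$. So $f_1$ still has the smaller gradient at $x^+$. The same function $\Psi$ thus serves throughout a run of consecutive rejections.

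*Step 3: counting.* Put $\ell=\log(\kappa M/\varepsilon)\ge1$, and consider the iterations with $u(x)>\varepsilon$. At a rejection, (23) and (27) give
$$\frac{2\varepsilon}{\kappa\sqrt{2M}}\le\Psi(x)\le r\le\sqrt{2M}.$$
By (28), each run of rejections has length at most $1+4\kappa\ell$. Since $u$ is nonincreasing and $u(x^0)\le M$, inequality (24) allows at most $1+32\kappa^2\ell$ acceptances. The number of iterations is therefore at most
$$(2+32\kappa^2\ell)(2+4\kappa\ell)\le204\,\kappa^3\ell^2. \qquad ∎$$

**Corollary 4.1.** *Fix $\kappa\ge2$. Consider all $\kappa$-regular problems with two objectives, in all dimensions, and all initial points with $M(x^0)\le2$. As $\varepsilon\to0$, the least worst-case number of scaled descent steps needed to reach $u\le\varepsilon$ is $\Theta(\log^2(1/\varepsilon))$. With a fixed positive lower bound on the scalings, it is $\Omega(\varepsilon^{-1/10})$.*

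*Proof.* Combine Theorem 4.2 for $m=2$ with Proposition 3.1 and Theorem 4.3. ∎

## 5 Conclusions

The linear rates obtained by objective scaling in [3] do not extend to objectives $h_i(A_ix)$, although each such objective is easy to minimize alone. With safeguards, a single rank-deficient quadratic among strongly convex objectives can force sublinear convergence from an open set, whatever rule selects the scalings. Without safeguards, the dimension-free worst case for $m$ objectives is at least of order $\log^m(1/\varepsilon)$. Algorithm 1 attains this order for $m=2$.

Several questions are not settled here.

- Is the order $\log^m(1/\varepsilon)$ attainable on all $\kappa$-regular problems when $m\ge3$?
- For $m=2$, what is the exact dependence on $\kappa$? Our bounds place it between $\kappa$ and $\kappa^3$.
- Can the behaviour in Theorem 4.1 occur when all objectives are quadratic?
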